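# Active Fairness Auditing with Fewer Queries and Fewer Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor wants to certify the demographic parity of a deployed classifier from few black-box queries. For a hypothesis class $\mathcal H$ on $n$ points, Yan and Zhang (2022) gave an algorithm whose query complexity is within a factor $\tilde O(M\log|\mathcal H|\log n)$ of the deterministic optimum. It uses an empirical risk minimization (ERM) oracle and an online learner with mistake bound $M$. With the same oracles, we reduce the factor to $O(M\log|\mathcal H|)$ for every data distribution, and to $O(M+\log|\mathcal H|\log n)$ for audits over a pool of examples. Our bounds also hold against the randomized optimum. We then remove the online learner. When $\ln|\mathcal H|$ is superpolylogarithmic and subpolynomial in $n$, the best factor achievable with polynomially many ERM calls is $\exp\big((1+o(1))\sqrt{2\ln n\,\ln\ln|\mathcal H|}\big)$. We prove both the upper and the lower bound.

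## 1 Introduction

A regulator usually sees a company's model only through the decisions it asks for, and each request costs both parties effort. Yan and Zhang (2022) formalized how few requests suffice to certify a model's fairness. They showed that the optimal strategy is hard to compute, and approximated it with the help of two oracles. We ask how good such an approximation can be, and whether both oracles are needed.

**Problem Formulation:** The auditor may query an unknown $h^*\in\mathcal H\subseteq\{0,1\}^{\mathcal X}$ at points of a finite domain $\mathcal X$ of size $n$. A distribution $D_X$ over points $x$ and sensitive attributes $x_A\in\{0,1\}$ is known. The quantity to be estimated is the demographic parity
$$\mu(h)=\Pr(h(x)=1\mid x_A=1)-\Pr(h(x)=1\mid x_A=0).$$

**Guarantees of the Audit:** An estimate is *$\epsilon$-accurate* if it is within $\epsilon$ of $\mu(h^*)$. It is *manipulation-proof* if it is within $\epsilon$ of $\mu(h)$ for every $h\in\mathcal H$ consistent with the answers received.

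Let $\mathrm{Cost}(\mathcal H)$ be the smallest query budget with which a deterministic auditor is $\epsilon$-accurate for every target. Let $\mathrm{Rand}(\mathcal H)\le\mathrm{Cost}(\mathcal H)$ be the corresponding budget for randomized auditors that succeed with probability $2/3$. Both benchmarks allow full knowledge of $\mathcal H$ and unlimited computation.

**Access to the Hypothesis Class:** We use the two oracles of Yan and Zhang.

- The *constrained ERM oracle* C-ERM minimizes a weighted classification error over the members of $\mathcal H$ consistent with a given labeled set, or reports that there are none. Equivalently, it maximizes a linear function of $h$ over those members.
- The *online learning oracle* $\mathcal O$ maps a labeled sequence to a predictor in $\{0,1\}^{\mathcal X}$. On any sequence labeled by a member of $\mathcal H$, it mispredicts the next label at most $M$ times.

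An algorithm is *oracle-efficient* if its expected running time is polynomial in $n$, $M$, $\log(1/\delta)$ and the input length. Here $\delta$ is the failure probability, and an oracle call counts as one step. Algorithms are given an upper bound on $|\mathcal H|$, and our query bounds are in terms of it.

**Baseline: Online Set Cover:** The oracle-efficient algorithm of Yan and Zhang (2022, Theorem 3.8) is manipulation-proof. With probability $1-\delta$, its number of queries is
$$O\Big(\mathrm{Cost}(\mathcal H)\cdot M\cdot\log\frac{|\mathcal H|M}{\delta}\cdot\log n\Big).\tag{1}$$
To our knowledge, this is the best previous guarantee of its kind.

**Baseline: Online Learning from ERM:** If no online learner is available, one could try to build it from C-ERM and then apply (1). A lower bound of Wu (2026) limits this approach. When $\log|\mathcal H|=n^\beta$ for a fixed $\beta\in(0,1)$, any learner with polynomially many ERM calls can be forced to make $\Omega(\sqrt{n\log|\mathcal H|})$ mistakes.

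**Our Contributions:**

- With the same two oracles, we improve (1) for every class and distribution (Theorem 3.5). For audits over a pool, the bound is $O\big(\mathrm{Rand}(\mathcal H)(M+\log|\mathcal H|\log n+\log\frac1\delta)\big)$. The mistake bound is now added to the logarithmic terms instead of multiplying them.
- With C-ERM alone, we come within a factor $n^{o(1)}$ of $\mathrm{Rand}(\mathcal H)$ whenever $\log|\mathcal H|=n^{o(1)}$ (Theorem 3.7).
- We prove an unconditional lower bound in the oracle model (Theorem 4.1). It matches Theorem 3.7, including the leading constant in the exponent (Corollary 4.2). It also shows that the dependence on $M$ cannot be reduced to $M^{1-c}$ for any $c>0$.

### 1.1 Additional Notations

For a labeled sequence $S$, let $\mathcal H[S]$ be the set of classifiers in $\mathcal H$ consistent with it. For $V\subseteq\mathcal H$, let $\mathrm{diam}_\mu(V)=\max_V\mu-\min_V\mu$ and $\mathrm{mid}(V)=\frac12(\max_V\mu+\min_V\mu)$. Since $\mu$ is linear, two C-ERM calls compute both quantities for $V=\mathcal H[S]$. If $S$ consists of answers received and $\mathrm{diam}_\mu(\mathcal H[S])\le2\epsilon$, then $\mathrm{mid}(\mathcal H[S])$ is manipulation-proof.

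The *excess* of a pair $h,h'\in\mathcal H$ is $\mathrm{ex}(h,h')=\mu(h)-\mu(h')-2\epsilon$. The pair is *far* if its excess is positive. We assume that a far pair exists, as otherwise no queries are needed. For $f\in\{0,1\}^{\mathcal X}$, define
$$\Delta_f(h,h')=\{x:h(x)\ne f(x)\text{ or }h'(x)\ne f(x)\}.$$
For weights $w$ on $\mathcal X$, we write $w(T)=\sum_{x\in T}w(x)$ and $w(h\neq f)=w(\{x:h(x)\ne f(x)\})$.

Finally, $Z$ denotes a common denominator of the probabilities $\Pr(x\mid x_A=a)$, with $Z=\infty$ if there is none. In an *audit over a pool*, $D_X$ is uniform over $n$ individuals, so we may take $Z\le n^2$.

## 2 Related Work

**Active Auditing:** Work following Yan and Zhang studies the effect of model capacity (Godinot et al., 2024), model updates (Ajarra and Basu, 2026a), and language models (Hartmann et al., 2026). Ajarra and Basu (2026b) give distribution-free bounds for comparison queries in terms of a star number. Our question is different: we compete with the best auditor for the given class and distribution, using only oracle access to the class.

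**Query Learning and Set Cover:** Hegedűs (1995) combined halving with specifying sets to learn from membership queries, and our Algorithm 2 follows his scheme. When the class is listed explicitly, greedy methods give logarithmic approximations for closely related problems (Guillory and Bilmes, 2010; Cicalese et al., 2017). Their running time is polynomial in $|\mathcal H|$.

Our benchmark $\tau$ is an auditing analogue of the fractional extended teaching dimension of Arunachalam et al. (2026). The proof of Lemma 3.2 is the standard one for randomized certificates (Aaronson, 2008). Lemma 3.4 applies the reweighting method of Clarkson (1995) and Brönnimann and Goodrich (1995).

**Learning with ERM Oracles:** Attias et al. (2025) and Wu (2026) trade off online mistakes against oracle calls. Our lower bound borrows three things from Wu: hiding a randomly embedded class behind a public net, composing such instances, and the hypercontractivity argument in Lemma B.1. His learner receives labels in a fixed order. Our construction must also withstand freely chosen label queries, while keeping $\mathrm{Cost}(\mathcal H)$ small.

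Our potential in Section 3.3 uses the optimum of a random objective as a substitute for counting. That idea appears in Barvinok and Samorodnitsky (2007).

## 3 Manipulation-Proof Algorithms

### 3.1 A Fractional Benchmark

A set $T\subseteq\mathcal X$ is a *specifying set* for $f$ if it meets $\Delta_f(h,h')$ for every far pair. If the auditor finds that $h^*$ agrees with $f$ on such a set, no far pair survives. We measure our algorithms against the fractional version of this notion.

**Definition 3.1.** Let
$$\tau=\max_{f\in\{0,1\}^{\mathcal X}}\ \min\big\{w(\mathcal X):\ w\ge0,\ \ w(\Delta_f(h,h'))\ge1\text{ for every far pair}\big\}.$$

**Lemma 3.2.** $1\le\tau\le\min\{\mathrm{Cost}(\mathcal H),\,3\,\mathrm{Rand}(\mathcal H)\}$.

Proofs omitted from this section are in Appendix A.

### 3.2 Efficient Randomized Algorithm with Additive Guarantees

The product in (1) arises because each mistake of $\mathcal O$ is paid for with a whole specifying set. We would prefer to sample one point at a time from a fractional specifying set, and keep the progress made before each mistake.

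The obstacle is that separating over the program in Definition 3.1 means optimizing over far pairs, which C-ERM does not do. We therefore ask that each pair be covered only in proportion to its excess.

> **Algorithm 1: Auditing by proportional covering**
>
> 1. Let $S$ be the empty sequence.
> 2. While $E:=\mathrm{diam}_\mu(\mathcal H[S])-2\epsilon$ is positive:
>    - Let $f=\mathcal O(S)$.
>    - Find $w\ge0$ that minimizes $w(\mathcal X)$ subject to
>    $$w(h\ne f)+w(h'\ne f)\ge \mathrm{ex}(h,h')/E\quad\text{for all }h,h'\in\mathcal H[S].\tag{2}$$
>    - Draw $x$ with probability $w(x)/w(\mathcal X)$, query it, and append $(x,h^*(x))$ to $S$.
> 3. Return $\mathrm{mid}(\mathcal H[S])$.

The constraints (2) decouple. A most violated one is found with two C-ERM calls, which maximize $\mu(h)/E-w(h\neq f)$ and $-\mu(h')/E-w(h'\ne f)$. For rational inputs, the program can thus be solved exactly in polynomial time, by the equivalence of separation and optimization (Grötschel et al., 1988, Theorem 6.4.9).

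**Proposition 3.3.** *Let $\gamma\in(0,1]$. With probability $1-\delta$, Algorithm 1 reaches $\mathrm{diam}_\mu(\mathcal H[S])<2\epsilon+\gamma$ within*
$$8\tau\Big(M+\log_2\frac4\gamma\cdot\ln(2|\mathcal H|^2)+\ln\frac1\delta\Big)$$
*queries.*

The reason is that a query in $\Delta_f(h,h')$ either eliminates the pair or exposes a mistake of $\mathcal O$. The second outcome occurs at most $M$ times in the entire run.

For distributions with very large $Z$ we use a second algorithm. Yan and Zhang observe that their method inherits a factor $\log|\mathcal H|\log n$ from online set cover (their Remark 3.9). However, a candidate cover costs nothing until it is queried, so the auditor is free to discard it.

**Lemma 3.4.** *For any $f$, a specifying set of size $O(\tau\log|\mathcal H|)$ can be found with C-ERM in expected polynomial time, without label queries.*

> **Algorithm 2: Auditing by specifying sets**
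>
> Repeat:
> 1. Obtain the current $f$ from a predictor, and find a specifying set $T$ for it using Lemma 3.4.
> 2. Query $T$. If $h^*$ agrees with $f$ on $T$, return $\mathrm{mid}(\mathcal H[S])$, where $S$ holds all answers so far.
> 3. Otherwise, give the predictor one counterexample from $T$.

With $\mathcal O$ as the predictor, there are at most $M+1$ iterations. Combining the two algorithms gives our first main result.

**Theorem 3.5.** *Given C-ERM and an online learning oracle with mistake bound $M\geq1$, there is an oracle-efficient algorithm whose output is always manipulation-proof. With probability $1-\delta$, its number of queries is*
$$O\Big(\tau\cdot\min\Big\{M+\log|\mathcal H|\log(2Z)+\log\frac1\delta,\ \ M\log|\mathcal H|\Big\}\Big).$$

*Proof.* Algorithm 2 achieves the second bound. For the first, suppose $Z<\infty$, so that all values of $\mu$ are multiples of $1/Z$. Round $2\epsilon$ down to a multiple of $1/Z$. This changes neither the far pairs nor $\tau$, and every positive excess is now at least $1/Z$. Proposition 3.3 with $\gamma=1/Z$ therefore bounds the whole run of Algorithm 1.

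Run the two algorithms separately, alternating their label queries, and stop when either returns. ∎

#### 3.2.1 Comparison to the Baseline

By Lemma 3.2, the second bound improves (1) by at least a factor of order $\log n$ on every instance.

For an audit over a pool, the first bound replaces the product $M\cdot\log|\mathcal H|\log n$ by the sum $M+\log|\mathcal H|\log n$. With the halving oracle and constant $\delta$, it gives $O(\tau\log|\mathcal H|\log n)$ in place of $O(\mathrm{Cost}(\mathcal H)\log^2|\mathcal H|\log n)$. If accuracy $1.01\epsilon$ is acceptable, Proposition 3.3 with $\gamma=\epsilon/50$ replaces $\log(2Z)$ by $\log(2/\epsilon)$.

### 3.3 Efficient Algorithm without an Online Learning Oracle

The predictor in Algorithm 2 has an ability that an online learner lacks: it may query labels of its own choosing. We use this to build a predictor from C-ERM.

Fix a nonempty set $X'\subseteq\mathcal X$, a classifier $c$ and an integer $q\geq1$. Let $x_1,x_2,\dots$ be independent uniform points of $X'$. For nonempty $V\subseteq\mathcal H$, define
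$$\phi_s(V)=\mathbb E\max_{h\in V}\#\{j\le s:h(x_j)\ne c(x_j)\},\qquad \Phi(V)=\frac1q\sum_{s=0}^{q-1}\phi_s(V).$$
The potential $\Phi$ is monotone in $V$. For $V=\mathcal H[S]$, one C-ERM call gives an unbiased estimate of it, with no label queries.

Let $V_x=\{h\in V:h(x)\ne c(x)\}$ be what remains if $c$ turns out to be wrong at $x$. The next lemma says that, once $V$ is close to $c$, a mistake at almost any point lowers the potential by a constant.

**Lemma 3.6.** *Let $L\ge\ln|\mathcal H|$. Suppose that each $h\in V$ differs from $c$ on at most a $6L/q$ fraction of $X'$. Then $0\le\Phi(V)\le12L$. Moreover, at most $48L|X'|/q$ points $x\in X'$ satisfy both $V_x\neq\emptyset$ and $\Phi(V_x)\ge\Phi(V)-\frac34$.*

We predict with $c$ outside the exceptional points, and recurse on them. Set
$$L=\ln\frac{|\mathcal H|n}{\delta},\qquad K=\lceil50L\rceil,\qquad k=\Big\lceil\sqrt{2\ln n/\ln K}\Big\rceil,\qquad q_i=K^{i+1}.$$
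Below, $V$ is the set of classifiers consistent with all answers so far. At level $i$, the potential $\Phi$ and the sets $V_x$ are defined from $(X_i,c_i,q_i)$.

> **Algorithm 3: A predictor that uses label queries**
>
> Maintain sets $\mathcal X=X_k\supseteq\dots\supseteq X_0$, and predict with $c_i$ on $X_i\setminus X_{i-1}$. Initially call Start($k$). On a counterexample in $X_i\setminus X_{i-1}$, call Refine($i$).
>
> **Start($i$):**
> 1. If $i=0$, return. If $X_i=\emptyset$, set $X_{i-1},\dots,X_0$ to $\emptyset$ and return.
> 2. Query $q_i$ independent uniform points of $X_i$.
> 3. Choose any $c_i\in V$ and call Refine($i$).
>
> **Refine($i$):**
> 1. Compute estimates $\hat\Phi$, accurate to $\frac18$, of $\Phi(V)$ and of $\Phi(V_x)$ for each $x\in X_i$ with $V_x\ne\emptyset$.
> 2. Let $X_{i-1}=\{x\in X_i:V_x\ne\emptyset,\ \hat\Phi(V_x)\ge\hat\Phi(V)-\frac12\}$.
> 3. Call Start($i-1$).

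**Theorem 3.7.** *Given only C-ERM, there is an oracle-efficient algorithm whose output is always manipulation-proof. With probability $1-\delta$, its number of queries is*
$$O\big((\tau+k)K^{k+1}\big)\le O\Big(\tau K^3\exp\sqrt{2\ln n\ln K}\Big).$$

The proof shows that each level receives fewer than $K$ counterexamples between restarts, and that $k$ levels exhaust the domain.

For $\log|\mathcal H|=n^\beta$ and constant $\delta$, the factor multiplying $\tau$ is $O(n^{\sqrt{2\beta}+3\beta})$. This exponent tends to $0$ with $\beta$. The mistake bound of a general online learner built from ERM has exponent above $1/2$ for every $\beta$.

## 4 Limits of Oracle-Efficient Estimation

We now show that the exponential term in Theorem 3.7 is necessary. The lower bound needs only $\epsilon$-accuracy, and it allows unlimited computation between oracle calls. It holds even if the auditor may also call an online learning oracle on sequences of its choice.

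**Theorem 4.1.** *Let $n$ be sufficiently large, and let $K\ge\ln^3n$ be an integer such that $d:=\lfloor\sqrt{2\ln n/\ln K}\rfloor-5\ge2$. There are a distribution $D_X$ on $n$ points with $Z\le n$, and an $\epsilon>0$, with the following property.*

*Consider any randomized auditor that accesses the class through at most $n^{(\ln n)/2}$ oracle calls and makes at most $K^{d-1}/20$ label queries. There are a class $\mathcal H$, a target $h^*\in\mathcal H$, a C-ERM oracle and an online learning oracle with*
$$\ln|\mathcal H|\le K\ln^3n,\qquad\mathrm{Cost}(\mathcal H)\le K\ln^3n,\qquad M=K^{d+2},$$
*on which the auditor is $\epsilon$-accurate with probability less than $2/3$.*

*Proof sketch.* The class has $K^d$ levels, one for each leaf of a $K$-ary tree, followed by the target. An auditor that knows the class finds the level of any hypothesis by descending the tree.

The oracles, however, reveal nothing beyond the level the auditor has reached, because each level outscores the later ones on any fixed linear objective with high probability. Label queries can skip levels. We encode each node so sparsely that a query able to skip $K^{j+1}$ levels succeeds with probability about $K^{-j}$. Each query therefore gains $O(K)$ levels on average. Appendix B gives the full proof. ∎

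Say that an auditor has *competitive ratio* $\rho$ if, on every instance, with probability $2/3$ it returns an $\epsilon$-accurate estimate within $\rho\cdot\mathrm{Cost}(\mathcal H)$ label queries and $\mathrm{poly}(n)$ oracle calls.

**Corollary 4.2.** *Let $(\ln n)^{\omega(1)}\le\ell\le n^{o(1)}$. Over classes with $\ln|\mathcal H|\le\ell$, the best competitive ratio achievable with C-ERM alone is*
$$\exp\Big((1+o(1))\sqrt{2\ln n\ln\ell}\Big).$$

*Proof.* In this range, every fixed power of $\ell$ is $\exp(o(\sqrt{\ln n\ln\ell}))$. The upper bound is Theorem 3.7 with $\delta=1/6$, together with Markov's inequality for the number of calls.

For the lower bound, apply Theorem 4.1 with $K=\lfloor\ell/\ln^3n\rfloor$, stopping the auditor when it exceeds either budget. The ratio must be at least $K^{d-1}/(20\ell)$, and $\ln K=(1-o(1))\ln\ell$. ∎

Now take $K=\lceil\ln^3n\rceil$. Then $\mathrm{Cost}(\mathcal H)$ and $\log|\mathcal H|$ are polylogarithmic in $n$, yet $M^{1-o(1)}$ queries are needed even with both oracles. The linear dependence on $M$ in Theorem 3.5 is therefore optimal up to a factor $M^{o(1)}$.

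## 5 Conclusion

We improved the guarantee for oracle-efficient auditing, and determined to leading order in the exponent the price of having no online learner. Two questions remain. First, we do not know whether the factor $\log(2Z)$ in Theorem 3.5 is necessary, that is, whether $O(\tau(M+\log|\mathcal H|))$ queries suffice with these oracles. Second, our algorithms, like that of Yan and Zhang, take time polynomial in the domain size. It would be useful to identify classes for which this can be avoided.

## A Deferred Materials from Section 3

### A.1 Proof of Lemma 3.2

A far pair exists, so $\tau\ge1$.

Consider an auditor with budget $Q$ and error probability at most $\eta<1/2$ on every target. Fix $f$, answer the auditor's queries according to $f$, and let $p(x)$ be the probability that $x$ is queried. Then $p(\mathcal X)\le Q$.

Fix a far pair $(h,h')$. With probability at least $1-2\eta$ over its seed, the auditor is accurate on both $h$ and $h'$, so its two outputs differ. For such a seed, the run on $f$ must query a point of $\Delta_f(h,h')$, since otherwise all three runs would coincide.

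Hence $p/(1-2\eta)$ is feasible in Definition 3.1. Take $\eta=0$ and $\eta=1/3$. ∎

### A.2 Proof of Proposition 3.3

The right side of (2) is at most $1$, and it is positive only for far pairs. So every $w$ that is feasible for $f$ in Definition 3.1 satisfies (2). The solution used in each round therefore has $w(\mathcal X)\le\tau$. It is nonzero, because some pair has excess $E$.

The value $E$ never increases and is at most $2$. Say that a round is in *stage* $j$ if $2^{-j}<E\le2^{1-j}$. Rounds with $E\ge\gamma$ lie in stages $0,\dots,J-1$, where $J=\lfloor\log_2(4/\gamma)\rfloor$.

**A bound for fixed pairs.** Fix pairs $p_0,\dots,p_{J-1}\in\mathcal H^2$. A round in stage $j<J$ is *tracked* if $\mathrm{ex}(p_j)>2^{-j}$ and both members of $p_j$ are in $\mathcal H[S]$ when the round begins. A tracked round is a *hit* if its query lies in $\Delta_f(p_j)$.

In a tracked round, the right side of (2) for $p_j$ is at least $1/2$, so $w(\Delta_f(p_j))\ge1/4$. The conditional probability of a hit is thus at least $1/(4\tau)$.

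Let $a_t$ and $b_t$ count the tracked rounds and the hits among the first $t$ rounds. Since $1-\frac1{8\tau}\le e^{-1/(8\tau)}$, the process $e^{a_t/(8\tau)}2^{-b_t}$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality and a union bound over the $|\mathcal H|^{2J}$ choices of pairs. With probability $1-\delta$, for all choices and all $t$,
$$a_t\le8\tau\big(b_t\ln2+2J\ln|\mathcal H|+\ln(1/\delta)\big).\tag{3}$$

**Choosing the pairs.** Suppose that (3) holds and that round $t$ has $E\ge\gamma$. For each stage $j$ visited so far, let $p_j$ be a pair attaining $E$ in the last round of that stage up to time $t$. Choose the other pairs arbitrarily. Then every round so far is tracked, so $a_t=t$.

A hit in stage $j$ with $f(x)=h^*(x)$ eliminates a member of $p_j$, so it can occur only in that last round. Every other hit is a mistake of $\mathcal O$. Therefore $b_t\le M+J$, and (3) gives the claimed bound on $t$. ∎

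### A.3 Proof of Lemma 3.4

We try guesses $g=1,2,4,\dots$. For each guess, set $u\equiv1$ on $\mathcal X$ and repeat the following trial.

1. Form $T$ from $\lceil4g\ln(2|\mathcal H|^2)\rceil$ independent draws from $u/u(\mathcal X)$.
2. Maximize and minimize $\mu$ over the classifiers that agree with $f$ on $T$. If they contain no far pair, return $T$.
3. Otherwise we obtain a far pair whose set $\Delta=\Delta_f(h,h')$ misses $T$. If $u(\Delta)\le u(\mathcal X)/(4g)$, double $u$ on $\Delta$.

We move to the next guess after more than $2g\log_2n$ doublings.

By a union bound, with probability at least $1/2$ the set $T$ meets every $\Delta_f(h,h')$ of weight above $u(\mathcal X)/(4g)$. In that case the trial either returns or doubles. So each guess takes $O(g\log n)$ trials in expectation.

Now suppose $g\ge\tau$. Normalizing an optimal solution in Definition 3.1 gives a distribution $p$ with $p(\Delta_f(h,h'))\ge1/g$ for every far pair. After $i$ doublings,
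$$\frac ig\le\sum_xp(x)\log_2u(x)\le\log_2u(\mathcal X)\le\log_2n+i\log_2\Big(1+\frac1{4g}\Big)\le\log_2n+\frac i{2g}.$$
Hence $i\le2g\log_2n$, and this guess is never abandoned. The procedure therefore returns with $g\le2\tau\le2n$. ∎

### A.4 Proof of Lemma 3.6

For $h\in V$, let $C_h$ count the indices $j\le q$ with $h(x_j)\ne c(x_j)$. This is a binomial variable with mean at most $6L$, so $\mathbb Ee^{C_h}\le e^{6(e-1)L}$. By Jensen's inequality,
$$\phi_q(V)\le\ln\sum_{h\in V}\mathbb Ee^{C_h}\le L+6(e-1)L\le12L.$$
As $\phi_s(V)$ is nondecreasing in $s$, the first claim follows.

Let $g_s(x)$ be the expected increase of the maximum in the definition of $\phi_s(V)$ when $x$ is appended to $x_1,\dots,x_s$. Then $g_s(x)\ge0$, and its average over $x\in X'$ is $\phi_{s+1}(V)-\phi_s(V)$. If $V_x\neq\emptyset$, restricting the new maximum to $V_x$ gives
$$g_s(x)\ge1+\phi_s(V_x)-\phi_s(V).$$

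Put $\bar g=\frac1q\sum_{s<q}g_s$. By telescoping, the average of $\bar g$ over $X'$ is $\phi_q(V)/q\le12L/q$. Each point counted in the lemma has $\bar g(x)\ge1+\Phi(V_x)-\Phi(V)\ge\frac14$. Markov's inequality gives the second claim. ∎

### A.5 Proof of Theorem 3.7

If $kK^{k+1}\ge n$, query all of $\mathcal X$. Otherwise, run Algorithm 2 with Algorithm 3 as its predictor. As a fallback, query all of $\mathcal X$ if Algorithm 3 ever produces $X_0\ne\emptyset$ or receives $K^k$ counterexamples. In every case the output is manipulation-proof.

**The good event.** There are at most $kK^k\le n/2$ calls to Start that draw a sample, and at most as many calls to Refine.

In Start($i$), a classifier that differs from $h^*$ on more than a $3L/q_i$ fraction of $X_i$ survives with probability at most $e^{-3L}$. So, except with probability $|\mathcal H|e^{-3L}\le\delta/n$, every survivor differs from $c_i$ on at most a $6L/q_i$ fraction of $X_i$. Since $V$ only shrinks, the hypothesis of Lemma 3.6 then holds until level $i$ is restarted.

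Each quantity estimated in Refine is the mean of a variable in $[0,n]$ that one C-ERM call samples. By Hoeffding's inequality, $O(n^2\log(n/\delta))$ calls per estimate make all estimates accurate with probability $1-\delta/2$.

The expected running time is therefore polynomial. With probability $1-\delta$ all samples and estimates behave as described, and we assume this from now on.

**The levels exhaust the domain.** Every point placed in $X_{i-1}$ has $\Phi(V_x)\ge\Phi(V)-\frac34$. For nonempty $X_i$, Lemma 3.6 gives
$$|X_{i-1}|\le48L|X_i|/q_i<K^{-i}|X_i|.$$
Hence $|X_0|<nK^{-k(k+1)/2}\le1$, so $X_0=\emptyset$.

**Counting counterexamples.** Let $x\in X_i\setminus X_{i-1}$ be a counterexample, and let $V$ be the version space at the latest call to Refine($i$). Then $h^*\in V_x$. As $x\notin X_{i-1}$, we have $\Phi(V_x)<\Phi(V)-\frac14$. The version space at the next call to Refine($i$) is contained in $V_x$.

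Since $\Phi\in[0,12L]$, level $i$ receives at most $48L\le K-1$ counterexamples per start. It thus starts level $i-1$ at most $K$ times per start. By induction, level $i$ is started at most $K^{k-i}$ times. The total number of counterexamples is at most $\sum_{i=1}^kK^{k-i}(K-1)=K^k-1$, so the fallback is not used.

**Label complexity.** The calls to Start use at most $\sum_{i=1}^kK^{k-i}q_i=kK^{k+1}$ queries. Algorithm 2 queries at most $K^k$ specifying sets, each of size $O(\tau K)$. The second form of the bound follows from $k\le K$ and $K^{k}\le K\exp\sqrt{2\ln n\ln K}$. ∎

## B Deferred Materials from Section 4

Throughout, $n$ is large, $r=\lceil\ln^2n\rceil$, $\lambda=K^2$ and $N=K^d$. The assumptions of Theorem 4.1 give $4r\le K$, $d\le\sqrt{\ln n}$ and $K^{(d+5)^2/2}\le n$.

### B.1 A Sparse Encoding

Fix a finite set $U$ of *rows* and an integer $m\ge2$. The *cells* are the elements of $U\times[\lambda]$. A *word* assigns a symbol of $[m]$ to every cell. We identify it with its indicator vector in $\{0,1\}^{U\times[\lambda]\times[m]}$.

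A random *key* consists of the following independent uniform choices:

- one *marked* cell in each row;
- for each cell $i$, an ordered pair $(b_i^0,b_i^1)$ of distinct symbols.

For $z\in\{0,1\}^U$, the word $\mathrm{Enc}(z)$ has symbol $b_i^{z_u}$ in the marked cell $i$ of row $u$, and symbol $b_i^0$ in every unmarked cell $i$. Each coordinate of $\mathrm{Enc}(z)$ is a constant, some $z_u$, or some $1-z_u$. In particular, the map is affine. Every $z_u$ appears as a coordinate.

**Lemma B.1.** *If $|U|\lambda m\le n$, there is a nonempty set $A$ of at most $2^{4r}$ words with the following property. For every nonempty $B\subseteq\{0,1\}^U$ with $|B|\le2^\lambda$, and every linear function $w$,*
$$\Pr_{\mathrm{key}}\Big(\max_{z\in B}w(\mathrm{Enc}(z))>\max_{a\in A}w(a)\Big)\le2^{1-r}.$$

*Proof.* The ε-net theorem (Haussler and Welzl, 1987) states that, for ranges of VC dimension $D$ under a probability measure, some set of $O(\frac D\eta\log\frac D\eta)$ points meets every range of measure above $\eta$. Apply it to open halfspaces under the uniform measure on words, with $D\le n+1$ and $\eta=2^{-2r}$. This gives a set $A$ of size at most $2^{4r}$. The halfspace $W=\{a:w(a)>\max_Aw\}$ misses $A$, so it has measure at most $2^{-2r}$.

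Condition on the unordered pairs $\{b_i^0,b_i^1\}$. The words that use these pairs form a Boolean cube indexed by the cells, and $b^0$ is uniform on it. On this cube we follow the argument of Wu (2026, Lemma 3.1).

Let $\xi=\mathrm{Enc}(z)$ for the first maximizing $z\in B$. Given the set $\pi$ of marked cells, let $\varphi_\pi$ be the density of $\xi$ with respect to the uniform measure on the cube. The maximizing $z$ does not depend on the unmarked cells, so $\varphi_\pi$ depends only on the cells in $\pi$. Each $\mathrm{Enc}(z)$ is uniform, so $\varphi_\pi\le|B|$. For $p=1+1/\lambda$, this gives $\mathbb E\varphi_\pi^p\le|B|^{1/\lambda}\le2$, and hence $\|\varphi_\pi\|_p\le2$.

The Fourier coefficient $\hat\varphi_\pi(I)$ vanishes unless $I\subseteq\pi$, an event of probability at most $\lambda^{-|I|}$. Let $\psi=\mathbb E_\pi\varphi_\pi$. By Cauchy–Schwarz,
$$\|\psi\|_2^2=\sum_I\big(\mathbb E_\pi\hat\varphi_\pi(I)\big)^2\le\mathbb E_\pi\sum_I\lambda^{-|I|}\hat\varphi_\pi(I)^2\le\mathbb E_\pi\|\varphi_\pi\|_p^2\le4.$$
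The second inequality is hypercontractivity: $\sum_I(p-1)^{|I|}\hat\varphi(I)^2\le\|\varphi\|_p^2$ for $1\le p\le2$ (O'Donnell, 2014, Chapter 9).

Another use of Cauchy–Schwarz gives
$$\Pr(\xi\in W\mid\text{pairs})\le2\sqrt{\Pr(b^0\in W\mid\text{pairs})}.$$
Average over the pairs using Jensen's inequality. Since $b^0$ is a uniform word, $\Pr(\xi\in W)\le2\cdot2^{-r}$. ∎

### B.2 Proof of Theorem 4.1

**Step 1: the construction.** Take a complete $K$-ary tree of height $d$, with leaves $1,\dots,N$ from left to right. Each node $v$ has a block of coordinates, an independent random key, a *true string* $z_v^*$ on its block, and a fixed set $A_v$ of strings on its block.

- A leaf has $r$ coordinates and $A_v=\{0,1\}^r$. Its key is its true string, which is uniform.
- A node of height $j\ge1$ uses the encoding above, with $U$ the disjoint union of its children's blocks and $m=4K^j$. Its set $A_v$ comes from Lemma B.1. Its true string is the encoding $\mathrm{Enc}_v$ of its children's true strings.

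For an internal node, let $B_v$ be the product of the sets $A_c$ over its children $c$. Then $|B_v|\le2^{4rK}\le2^\lambda$. Write $z^*$ for the true string of the root.

The block size grows by a factor $K\cdot\lambda\cdot4K^j\le K^{j+4}$ at height $j$. The root block therefore has at most $rK^{d^2/2+9d/2}\le n-2N$ coordinates. Let $\mathcal X$ consist of the root block, two sets $Y_0,Y_1$ of size $N$, and padding points that are always labeled $0$.

Let $x\mid x_A=a$ be uniform on $Y_a$, so that $Z=N$. Let $\epsilon=1/(2N)$. A hypothesis is a pair $(z,y)$, where $z$ labels the root block and $y$ is the only point of $Y_0\cup Y_1$ labeled $1$. Its $\mu$-value is $1/N$ if $y\in Y_1$ and $-1/N$ otherwise. No estimate is $\epsilon$-accurate for both values.

Order the nodes in preorder, and let $v^+$ be the successor of $v$. Append a dummy last node $N+1$, and put $P_{N+1}=\{z^*\}$. For any other node $v$, consider the path from the root to $v$, and assign:

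- $z_u^*$ to each left sibling $u$ of a node on the path;
- any member of $A_u$ to each right sibling $u$ of a node on the path;
- any member of $A_v$ to $v$.

Encoding upward along the path yields a string on the root block. Let $P_v$ be the set of all strings obtained in this way. It depends only on the keys of nodes before $v$.

The set $P_{v^+}$ has the same description as $P_v$, with $A_v$ replaced by a set $A'_v$. Here $A'_v=\mathrm{Enc}_v(B_v)$ if $v$ is internal, and $A'_v=\{z_v^*\}$ if $v$ is a leaf. All encodings are affine, so for every linear $w$ on the root block,
$$\max_{P_v}w=C_v+\max_{A_v}w_v,\qquad\max_{P_{v^+}}w=C_v+\max_{A'_v}w_v.\tag{4}$$
The constant $C_v$ and the linear function $w_v$ are determined by $w$ and the keys before $v$.

For a leaf $t$ and $z\in P_t$, let $a_t(z)\in\{0,1\}^r$ be the string assigned to $t$. Define
$$G_t=\{(z,y):z\in P_t,\ y\in Y_{\mathrm{parity}(a_t(z))}\},\qquad H_t=\{(z,y)\in G_t:a_t(z)\ne z_t^*\}.$$
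The target is $h^*=(z^*,y^*)$, where $y^*$ is uniform on $Y_0\cup Y_1$ and independent of the keys. Put $G_{N+1}=H_{N+1}=\{h^*\}$ and $\mathcal H=\bigcup_{t\le N+1}H_t$.

We have $|G_t|\le2^{4rdK}N$. Hence $\ln|\mathcal H|=O(K\ln^{5/2}n)$, which is at most $K\ln^3n$.

**Step 2: the oracles.** A C-ERM call is converted to a single linear objective by penalizing each violated constraint by more than the total weight of the data. Among the maximizers in $\mathcal H$, the oracle takes the lexicographically first one in the earliest possible $H_t$. If that classifier violates a constraint, the oracle reports infeasibility.

On input $S$, the online oracle finds the least $t$ for which some member of $G_t$ is consistent with $S$. It outputs the majority vote of those members, or the zero function if there is no such $t$.

Along a sequence labeled by a member of $\mathcal H$, this $t$ never decreases, and each mistake at least halves the consistent part of $G_t$. The number of mistakes is thus at most $(N+1)(1+4rdK+\log_2N)\le K^{d+2}$.

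**Step 3: the class is cheap to audit.** Say that a word *passes* at an internal node if it has symbol $b_i^0$ in each of that node's first $5r$ unmarked cells. Encoded words always pass. A fixed word passes with probability at most $2^{-5r}$. So, with probability at least $1-N2^{-r}=1-o(1)$, no member of $A_v$ passes at $v$, for any internal $v$.

On this event, an auditor that knows the keys proceeds as follows. It starts at the root. At a node of height at least $2$, it tests all children and moves to the last one that passes. All nodes on its path carry encoded words, so each coordinate of a child can be read with one label query.

At height $1$, it reads all $K$ leaves. If some leaf differs from its true string, the first such leaf is the level $t$ of the hypothesis, and the parity of the string there determines $\mu$. Otherwise the hypothesis is $(z^*,y^*)$, whose $\mu$-value is known from the class. Hence $\mathrm{Cost}(\mathcal H)\le5rKd\le K\ln^3n$.

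**Step 4: a simulation.** Fix an auditor with at most $Q\le N/(20K)$ label queries. We simulate its interaction while maintaining a *frontier* leaf $t$, initially $1$. The keys of all nodes before $t$ are *revealed*. The simulation aborts if the frontier reaches $N+1$.

C-ERM calls are answered by the rule of Step 2 applied to $H_1,\dots,H_{t-1},G_t$. Online calls are answered by the rule of Step 2 applied to $G_1,\dots,G_t$. These answers depend only on revealed keys. Label queries outside the root block are answered with $0$.

A label query in the root block is traced down through the revealed encodings. Either the revealed keys determine its answer, or the answer is a known function of one coordinate of $z_v^*$, where $v$ is unrevealed and its parent is revealed. In the second case we say that the query *probes* $v$. The parent of $v$ is then an ancestor of $t$, because every subtree is an interval in preorder.

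Let $j$ be the height of $v$. The probe *fires* if either of the following holds:

1. It is the $K^j$-th probe of $v$. In particular, every probe of a leaf fires.
2. The node $v$ is internal, and the probed coordinate is a cell $i$ with a symbol in $\{b_i^0,b_i^1\}$.

If the probe does not fire, the probed coordinate is $0$. If it fires, we move the frontier to the first leaf after the subtree of $v$. This reveals $z_v^*$ and advances the frontier by at most $K^{j+1}$. In both cases the query is answered correctly.

Condition on the auditor's seed and the history of the simulation, including the revealed keys. The only information about an unrevealed key is that the earlier probes of its node did not fire. So the unrevealed keys remain independent, and those of leaves remain uniform.

The key of an unrevealed node of height $j\ge1$ is conditioned on an event of probability at least $1-K^j\cdot\frac{2}{4K^j}=\frac12$. Thus *any event for this key has at most twice its prior probability*.

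**Step 5: the frontier moves slowly.** A probe at height $j$ fires by the second rule with conditional probability at most $2\cdot\frac2{4K^j}=K^{-j}$. This contributes at most $K$ per query to the expected advance.

An advance under the first rule can be charged to the $K^j$ probes of that node, at most $K$ to each. The expected total advance is therefore at most $2KQ$. By Markov's inequality, the simulation aborts with probability at most $2KQ/N\le\frac1{10}$.

**Step 6: the simulated oracles are correct.** Consider an oracle call made at frontier $t$. Its objective is determined by the history. For an online call on $S$, take the objective to be the number of agreements with $S$. Write the objective as $w(z)+w'(y)$, with $w$ linear. Let $a^*$ be the first maximizer over $\{0,1\}^r$ of the function $w_t$ in (4). Call the oracle call *good* if:

- (a) $\max_{P_{v^+}}w\le\max_{P_v}w$ for every tree node $v$ after $t$;
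- (b) $z_t^*\ne a^*$;
- (c) if it is a C-ERM call whose simulated maximizer $(z,y)$ is taken from $G_t$, then $a_t(z)\ne z_t^*$.

Condition (a) always holds at leaves. At an internal node $v$, condition further on all keys before $v$. By (4), Lemma B.1 and Step 4, condition (a) fails at $v$ with probability at most $4\cdot2^{-r}$. Each of (b) and (c) fails with probability at most $2^{-r}$, since $z_t^*$ is uniform. All calls are therefore good except with probability
$$n^{(\ln n)/2}(4N+2)2^{-r}=o(1).$$

Consider a good call. Let $a^{**}$ be obtained from $a^*$ by flipping a coordinate of smallest absolute weight in $w_t$. Every string other than $a^*$ has value at most $w_t(a^{**})$. By (b), both $a^*$ and $a^{**}$ have value at least $w_t(z_t^*)$, and they have opposite parities.

By (4) and (a), for either parity, $P_t$ thus contains a string $z$ such that $a_t(z)$ has that parity and $w(z)\geq\max_{P_{t'}}w$ for every $t'\in\{t+1,\dots,N+1\}$. So every hypothesis of a later $G_{t'}$ is matched or outscored by a member of $G_t$ with the same $y$.

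For an online call, it follows that a later level contains a consistent hypothesis only if $G_t$ does. For a C-ERM call, the simulated maximizer lies in $\mathcal H$ by (c). It is therefore also the first maximizer over $\mathcal H$ in the oracle's order. In both cases the simulated answer equals the true one.

**Step 7: concluding the proof.** The simulation is independent of $y^*$. It therefore queries $y^*$ with probability at most $Q/(2N)=o(1)$, and it produces an $\epsilon$-accurate estimate with probability at most $\frac12$.

The real and simulated runs coincide unless the simulation aborts, makes a call that is not good, or queries $y^*$. The real run thus succeeds with probability at most $\frac12+\frac1{10}+o(1)$ over the instance and the seed.

Conditioning on the event of Step 3 changes this probability by $o(1)$. Hence some fixed instance satisfies all the stated bounds and has success probability below $2/3$. ∎
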